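# No Coreset, No Shortcut: Hardness of Approximating Covers by $k$ Cylindrical Shells or Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a set of $n$ points in $\Re^3$ with integer coordinates in $[-\Delta,\Delta]$. The coresets of Edwards and Varadarajan approximate the thinnest cover of $P$ by $k$ cylindrical shells, and the cover by $k$ boxes of least volume, in time $n(\log\Delta)^{f(k)}$. We show, under standard complexity assumptions, that no algorithm for these two problems avoids an exponent that grows with $k$. For every fixed $0<\gamma<1$, approximating either optimum within a factor $2^{(\log\Delta)^{1-\gamma}}$ is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis, it cannot be done in time $f(k)(n\log\Delta)^{o(k/\log k)}$, so exhaustive search is nearly optimal. The hard instances use exponentially large coordinates.

## 1 Introduction

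A *cylinder* in $\Re^3$ is the surface formed by the points at a given distance from a line. A *cylindrical shell* is the region between two coaxial cylinders, and its *width* is the difference of their radii. The *$k$-shell problem* asks for $k$ shells that cover a point set $P$ and whose largest width is minimum. Equivalently, we want $k$ cylinders that minimize the largest distance from a point of $P$ to its nearest cylinder. The *$k$-volume problem* asks for $k$ boxes, of arbitrary orientations, that cover $P$ and whose largest volume is minimum.

For $k=1$ these are classical extent problems, and they have linear-time $(1+\varepsilon)$-approximations [1, 3]. For several clusters, Har-Peled [6] showed that small coresets fail to exist already for two slabs. He nevertheless gave a near-linear approximation scheme for two slabs in $\Re^3$. Near-linear schemes also exist for fitting $k$ lines [2].

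Edwards and Varadarajan [5] recovered coresets by assuming integer coordinates in $[-\Delta,\Delta]$. In any fixed dimension they find $(\log\Delta/\varepsilon)^{f(k)}$ points of $P$ such that the $\varepsilon$-expansions of any $k$ slabs covering these points cover $P$. A box is an intersection of slabs, and a shell becomes a slab when points are lifted by their monomials of degree at most two. Both of our problems therefore have approximation schemes with running time $n(\log\Delta/\varepsilon)^{f(k)}$. Later coresets for projective clustering retain the integer assumption [13, 14].

Har-Peled's example explains why a *coreset* must depend on $\Delta$, but his algorithm suggests that the running time need not. Can every one of the classical extent problems be approximated for $k$ clusters in time $f(k)$ times a fixed polynomial in the input size? Our main result is that the answer is no, unless FPT = W[1]. Below, ETH is the Exponential Time Hypothesis, $f$ is any computable function, and time is counted in bit operations.

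**Theorem 1.** *Fix $0<\gamma<1$. Consider estimating the optimum of the $k$-shell problem within a factor $2^{(\log\Delta)^{1-\gamma}}$, for $n$ points in $\Re^3$ with integer coordinates in $[-\Delta,\Delta]$. Unless* FPT = W[1], *this cannot be done in time $f(k)(n\log\Delta)^{O(1)}$. Unless ETH fails, it cannot be done in time $f(k)(n\log\Delta)^{o(k/\log k)}$. The same holds for minimizing the sum of distances, or of squared distances, to $k$ cylinders.*

**Theorem 2.** *Both conditional lower bounds of Theorem 1 hold, with the same factor, for the $k$-volume problem in $\Re^3$. They also hold for total volume, and with ellipsoids or arbitrary convex sets in place of boxes.*

A shell or box cuts out one of $n^{O(1)}$ subsets of $P$. Trying all $k$-tuples of these subsets takes $n^{O(k)}$ steps, so the exponent in our bounds is optimal up to the factor $\log k$. Under ETH, the power of $\log\Delta$ in the running time obtained from [5] cannot be made $o(k/\log k)$, even at the price of a polynomial factor in $n$. We claim no hardness for slabs or annuli.

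The construction also has an unconditional consequence: a small subset cannot even certify the optimal value.

**Corollary 1.** *For all $m\ge1$ and $A\ge1$, there is a set of $3m+O(1)$ points in $\Re^3$ whose 3-shell optimum exceeds $A$ times that of every subset with fewer than $m$ points.*

Earlier hardness results are of two kinds. When $k$ is part of the input, covering by $k$ lines is NP-hard [11], which excludes polynomial-time approximation of the width. With $k$ as a parameter, *exact* covering by unit squares [8] and *exact* line clustering [4] are W[1]-hard. Neither kind excludes approximation in time $f(k)$ times a polynomial. We know of no earlier result that does so for these extent problems in fixed dimension.

**Technique.** We start from Har-Peled's exponential staircase [6], in which one shape covers a prefix of the points and another covers a suffix. There, nothing stops one shape from covering everything. We pin a cylinder so that its two tilt angles have a prescribed *product*. It can then cover more of one staircase only by covering less of another. Three such cylinders in a cycle must leave two points uncovered, and the positions of these points store a label. Further cylinders collect the uncovered points three at a time, which is possible only for compatible labels. The idea of removing prescribed groups of obstacles comes from the paired-cut hardness of Marx and Razgon [10]. For volumes, the product constraint is supplied by the objective.

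**Bounded spread.** Edwards and Varadarajan observed that bounded spread does not give small coresets. Their device of adding a coordinate shows that it does not help algorithms for the $k$-volume problem in $\Re^4$ either. Replace the $i$'th point $p_i$ by the points $(p_i,\Delta(i+jn))$, $0\le j\le k$. The ratio of the largest to the smallest distance is $O(kn)$. In a cover by $k$ convex sets, some set contains two copies of $p_i$. Since chord length is concave, the volume of that set is at least $n\Delta/4$ times the volume of its projection to $\Re^3$. Conversely, a cover in $\Re^3$ lifts to prisms of height $(k+1)n\Delta$. So only a factor $4(k+1)$ of the gap is lost, and Theorem 2 holds for these instances.

Section 2 describes the problem from which we reduce. Section 3 proves Theorem 1 and Corollary 1, and Section 4 proves Theorem 2.

## 2 Preliminaries

An instance of *binary constraint satisfaction* has variables with values in $[b]=\{1,\dots,b\}$ and $c$ constraints. Each constraint is a nonempty list of allowed pairs of values for two distinct variables.

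**Proposition 1** (Marx [9]; see also [7]). *Satisfiability of such instances is W[1]-hard with parameter $c$. Unless ETH fails, it cannot be decided in time $f(c)\,b^{o(c/\log c)}$.*

Put $m=b^2$. Give each constraint an unknown in $[m]$ that selects one of its allowed pairs. For each variable, require consecutive constraints containing it to agree on its value. We obtain an equivalent system of at most $2c$ equations $\varphi(t)=\psi(t')$, where $t,t'$ are distinct unknowns and $\varphi,\psi:[m]\to[m]$. Write each equation four times, twice with its sides exchanged.

We turn this system into a *network*. Each side of each equation is a *junction* $J$, with a function $\varphi_J$ and three terminals. Arrange the junctions of each unknown in a ring, and run a *wire* from terminal 2 of each to terminal 1 of the next. For each equation, run a wire from terminal 3 of its left side to terminal 3 of its right side. The result is a simple cubic graph with $h\le16c$ junctions and $N=3h/2$ wires.

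A labeling of the wires by $[m]$ is *valid* if the labels at terminals 1, 2, 3 of every junction $J$ have the form $(t,t,\varphi_J(t))$. A valid labeling exists exactly when the original instance is satisfiable.

Each of our reductions takes a network and a power of two $B\ge B_0$, where $B_0$ is computable from the graph. In time $f(h)(m\log B)^{O(1)}$ it produces an instance and a threshold $T$ with the following properties.

- We have $k=\Theta(h)$, and both $n$ and $\log\Delta/\log B$ are at most $(hm)^{O(1)}$.
- If there is a valid labeling, the optimum is at most $T$. Otherwise it exceeds $B^{1/5}T$.

This suffices for the theorems. Take $\log B$ to be the larger of $\lceil\log B_0\rceil$ and a high fixed power of $hm$, depending on $\gamma$. Then $B^{1/10}$ exceeds both $2^{(2\log\Delta)^{1-\gamma}}$ and $4(k+1)n$. The second bound absorbs the passage from maxima to sums, and the loss in $\Re^4$. Since $n\log\Delta\le f(h)m^{O(1)}$, Proposition 1 applies.

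From now on, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the graph, but not on $m$, $B$ or the functions $\varphi_J$. They come from Taylor expansions and from finitely many fixed matrices, and are computable. We take $B$ large compared with them.

**Lemma 1.** *Let $K,r,j=O(1)$. If a polynomial of degree at most $j$ is bounded in absolute value by $\tau$ at more than $jK^{r-1}$ points of $\{0,\dots,K-1\}^r$, then its coefficients are $O(\tau)$.*

*Proof.* By the Schwartz–Zippel lemma, evaluation at these points is injective. There are only finitely many sets of points to consider. ∎

A cylinder with radius $\rho$ and unit axis direction $d$ is the zero set of
$$F(q)=\mathrm{dist}(q,\text{axis})^2-\rho^2=|q|^2-(q\cdot d)^2-2b\cdot q+c_0,\qquad b\perp d.$$
Its *normalized polynomial* is $Q=F/\|F\|$, where $\|\cdot\|$ is the Euclidean norm of the coefficients. If $|q|=O(1)$ and $q$ is within distance $\tau\le1$ of the cylinder, then $Q(q)=O(\tau)$.

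## 3 The Shell Construction

We use $k=3N+h$ cylinders, three for each wire and one for each junction. We first build a *skeleton* that depends only on the graph, and then place points near it.

**The skeleton.** Each wire has its own unit sphere and an orthonormal frame $e_1,e_2,e_3$ at the center of that sphere. Indices are taken modulo 3. The points $e_1,e_2,e_3$ are its *ports*. Two of them are *active* and represent the terminals at the ends of the wire. The third is *idle*. The wire also has six *anchors*,
$$A_i=\tfrac35e_{i-1}+\tfrac45e_{i+1},\qquad A_i'=-\tfrac45e_{i-1}-\tfrac35e_{i+1}.$$
Ports and anchors are called *sites*. Each site inherits a tangent plane and an outer unit normal from its sphere. At port $e_j$, we call $e_{j+1}$ the $X$-direction and $e_{j-1}$ the $Y$-direction.

Any two anchors of a wire determine a great circle, and hence a unit cylinder touching the sphere along that circle. These fifteen cylinders are the *candidates* of the wire. The candidate of $A_i,A_i'$ has axis $e_i$, and we call it $C_i$. We need two facts.

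First, no three anchors lie on a great circle. If two have the same index, they span a coordinate plane containing no other anchor. If the indices are distinct, the determinant is a sum of two nonzero terms of the same sign.

Second, the only candidates through $e_j$ are $C_{j-1}$ and $C_{j+1}$. Indeed, the great circle of such a candidate contains $e_j$ and an anchor of index $i\ne j$, so its plane is $e_i^\perp$.

For each junction $J$ we choose a line $\ell_J$ in the plane $H_J$ through its three ports. Let $\mathcal Q_J$ be the three-dimensional space spanned by $\mathrm{dist}(q,\ell_J)^2$ and the affine functions that vanish on $\ell_J$.

**Lemma 2.** *The wires and lines can be placed, in time depending only on the graph, so that the following hold.*

*(a) If $o,o'$ are sites of different wires, with normals $\nu,\nu'$, then $(o-o')\cdot(\nu\pm\nu')\ne0$. No site lies on a candidate of another wire.*

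*(b) $\mathcal Q_J\cap\mathcal Q_{J'}=\{0\}$ for $J\ne J'$.*

*(c) No nonzero $Q\in\mathcal Q_J$ satisfies any of these three conditions:*

- *(c1) $Q$ and its two tangential derivatives vanish at a site.*
- *(c2) $Q$ vanishes at two distinct ports, and its $X$-derivative vanishes at one of them.*
- *(c3) $Q$ vanishes at three distinct ports that are not the three ports of $J$.*

*Proof.* A *test* is either a triple of ports, or a pair of ports together with the $X$-direction of one of them. Besides (a), we require of the placement of the wires that every test span a plane. We also require, for each $J$, that no site normal be perpendicular to $H_J$, and that no test other than the triple of $J$ be parallel to $H_J$.

Each requirement fails on an analytic subset of the connected manifold of placements. It therefore suffices to satisfy each one separately.

Rotating and translating one wire gives (a). A test within a single wire spans a plane by inspection, and any other test does so after translating a wire.

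For the remaining requirements, note that a wire has at most one port at $J$, and rotating the wire about that port fixes $H_J$. A wire with no port at $J$ can be moved freely. Such motions handle site normals, and all tests that contain a direction or two ports of one wire. A remaining test has ports in three different wires, and one of these ports does not belong to $J$. We can change its height above $H_J$ while the other two stay fixed.

The good placements thus form a dense open set, and we can find a rational one by enumeration.

Next choose a direction $d_J$ in $H_J$ that is parallel to no other test plane and perpendicular to no site normal. Take orthonormal coordinates $s_1,s_2$ perpendicular to $d_J$, with $H_J=\{s_2=0\}$, and let $\ell_J=\{s_1=-\Lambda,\ s_2=0\}$. Then $\mathcal Q_J$ has the basis
$$s_2,\qquad 1+s_1/\Lambda,\qquad s_1+(s_1^2+s_2^2)/\Lambda .$$
As $\Lambda\to\infty$, this tends to a basis of the affine functions that are constant along $d_J$. No nonzero function of that kind satisfies (c2) or (c3). The same is therefore true of $\mathcal Q_J$ for large $\Lambda$.

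Under (c1), the whole gradient of $Q$ vanishes at the site, because $Q$ is constant along $d_J$. An element of $\mathcal Q_J$ with a singular zero off $\ell_J$ is zero. Finally, choosing the values $\Lambda$ one after another, we make the lines pairwise skew. An element of $\mathcal Q_J\cap\mathcal Q_{J'}$ is then affine and vanishes on two skew lines, which gives (b). ∎

Parts (b) and (c) assert that certain fixed linear maps are injective, so they tolerate small errors. A polynomial of norm one that is within $O(1/B)$ of $\mathcal Q_J$ cannot be within $O(1/B)$ of another $\mathcal Q_{J'}$. Nor can it satisfy (c1), (c2) or (c3) up to errors $O(1/B)$.

**The scales.** Put $\zeta=B^{-3m}$, and
$$s=\zeta^3,\quad \eta=\zeta^4,\quad \delta=\zeta^6,\quad w=\eta\delta,$$
$$W=B^{1/4}w,\quad \mu=B^{m+1/4}\eta,\quad D=B^{2m}\delta .$$
We will separate distance $O(w)$ from distance $W$. The quantity $\mu$ will bound tilts, and $D$ will bound local offsets. Direct substitution gives $\mu=W/(\delta B^{-m})$ and
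$$D^2,\ \mu^2D,\ \mu^2s,\ \mu^4\le w,\qquad W\le\mu^2,\qquad \mu\le s/B,\qquad \mu s\le \eta B^{-m},\qquad \sqrt{DW}\le\delta .$$

Each port $e_j$ has two parameters. Let $g_j=1$ if it is active and $g_j=0$ if it is idle. Let $\sigma_j=m$ if it represents a terminal 1 or 2, and $\sigma_j=0$ otherwise. Put $\xi_i=\eta^2B^{1-\sigma_{i-1}}$, and note that $BW\le\xi_i\le\mu^2$.

**The points.** Let $K=2k+1$. There are three kinds of points.

*Lines.* Place $K$ points at unit spacing on each $\ell_J$.

*Patches.* A patch at a point $c$ of a wire is a $K\times K$ square grid with a corner at $c$, lying in the plane through $c$ perpendicular to the radius. For each $i$ we place patches at $A_i$, at $(1+\xi_i)A_i'$, and at the two *stops*
$$S_i=\frac{(1-s^2)e_{i-1}+2s\,e_{i+1}}{1+s^2},\qquad S_i'=\frac{2s\,e_{i-1}+(1-s^2)e_{i+1}}{1+s^2}.$$
The first two are the *anchor patches*. The patch at $S_i$ has spacing $\delta B^{\sigma_{i-1}}$, and the other three have spacing $\delta B^{-m}$.

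*Staircases.* At each port $e_j$ place the points
$$p_t=e_j+X_te_{j+1}+Y_te_{j-1},\qquad Y_t=\delta B^{g_j-t},\qquad t\in[m].$$
Unless the port represents a terminal 1, put $X_t=\delta B^{\sigma_j+t}$.

The remaining values $X_t$ encode the functions $\varphi_J$. Let $o_1,o_2,o_3$ be the ports of $J$, and write $p^r_t$ for the staircase points at $o_r$. Let $\Pi\in\mathcal Q_J$ be the signed distance to $H_J$. By (c2), any two of the evaluations $Q(o_r)$ are linearly independent on $\mathcal Q_J$, and $\Pi$ has nonzero $X$-derivative at each $o_r$. Hence the map $Q\mapsto(Q(o_r))_{r}$ has kernel spanned by $\Pi$, and its image is a plane $\{y:\sum_r\lambda_ry_r=0\}$ with every $\lambda_r\ne0$. Define $X_t$ at $o_1$ by
$$\lambda_1\Pi(p^1_t)+\lambda_2\Pi(p^2_t)+\lambda_3\Pi\big(p^3_{\varphi_J(t)}\big)=0.\tag{1}$$
The coordinate $X_t=\delta B^{m+t}$ at $o_2$ exceeds every other known coordinate in (1) by a factor of at least $B$. So at every port,
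$$|X_t|=\Theta(\delta B^{\sigma_j+t}).$$

### Running Time and Size

There are $N(3m+12K^2)+hK$ points, all of norm $O(1)$. We multiply them by $1/w=B^{30m}$ and round to integer points. Rounding changes the optimal distance by at most 1, and $\Delta=O(B^{30m})$. Once the skeleton is known, the construction takes polynomial time.

It remains to prove the following for the unscaled points. A valid labeling gives $k$ cylinders within distance $O(w)$ of all points. Conversely, $k$ cylinders within distance $W$ of all points give a valid labeling.

### Cylinders Near a Candidate

Fix a wire and an index $i$, and use coordinates $(x,y,z)$ along $(e_{i-1},e_{i+1},e_i)$. Consider a cylinder with polynomial $F$ and axis direction $(\alpha,\beta,d_z)$, where $d_z>0$. Then
$$-14F(e_{i-1})-21F(e_{i+1})+30F(A_i)+5F(A_i')=-\tfrac{168}{5}\,\alpha\beta .\tag{2}$$
To see this, note that all four points have $z=0$. The combination on the left annihilates $1,x,y,x^2,y^2$ and takes the value $84/5$ on $xy$. The coefficient of $xy$ in $F$ is $-2\alpha\beta$.

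**Lemma 3.** *Suppose that $\alpha,\beta=O(\mu)$. Suppose also that $F=O(\mu^2)$ at three points of the plane $z=0$ that lie within $O(\mu^2)$ of the unit circle and span a triangle of area $\Omega(1)$. Then*
$$F=x^2+y^2-1-2z(\alpha x+\beta y)+E,\qquad \|E\|=O(\mu^2).\tag{3}$$
*Consequently, up to errors $O(w)$,*
$$F(S_i)=F(e_{i-1}),\qquad F(S_i')=F(e_{i+1}),\qquad F((1+\xi_i)A_i')=F(A_i')+2\xi_i.\tag{4}$$
*Moreover, if $c_z=0$, $|c|\le2$, $v\perp c$ and $|v|=O(D)$, then*
$$F(c+v)=F(c)-2v_z(\alpha c_x+\beta c_y)+O(w).\tag{5}$$

*Proof.* On the plane $z=0$ we have $F=x^2+y^2-(\alpha x+\beta y)^2-2b_xx-2b_yy+c_0$. The three points show that $b_x$, $b_y$ and $c_0+1$ are $O(\mu^2)$. Since $b\perp d$, so is $b_z$. As $d_z=1-O(\mu^2)$, we obtain (3). The errors in (4) are then $O(\mu^2s+\mu^4)$, and the error in (5) is $O(D^2+\mu^2D)$. ∎

For staircase points, (5) reads
$$F(p_t)=\begin{cases}F(e_{i-1})-2\alpha X_t+O(w)&\text{at port }e_{i-1},\\ F(e_{i+1})-2\beta Y_t+O(w)&\text{at port }e_{i+1}.\end{cases}\tag{6}$$

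### From a Labeling to a Cover

Suppose a wire has label $a$. For each $i$, take
$$\beta=\eta B^{a},\qquad \alpha=\tfrac{25}{84}\,\xi_i/\beta=\tfrac{25}{84}\,\eta B^{1-\sigma_{i-1}-a}.$$
Choose $b_x,b_y,c_0$ so that $F$ vanishes at $e_{i-1},e_{i+1},A_i$, and choose $b_z$ so that $b\perp d$. Lemma 3 applies. The radius is close to 1, so the distance from any point $q$ to the cylinder is $O(|F(q)|)$.

By (2), $F(A_i')=-2\xi_i$. By (4), $F=O(w)$ at the corners of the four patches of index $i$, and (5) extends this to the entire patches. Here we use $\delta B^{\sigma_{i-1}}(\alpha+\beta s)=O(w)$ at $S_i$, and $\delta B^{-m}(\alpha+\beta)=O(w)$ at the other three.

By (6), the cylinder is within $O(w)$ of the points with $t<a$ at port $e_{i-1}$, and of those with $t\ge a+g_{i+1}$ at port $e_{i+1}$. The three cylinders together leave only the point $p_a$ at each active port.

At a junction $J$, let $p^1,p^2,p^3$ be the three remaining points. The labeling is valid, so they satisfy (1). Hence there is $Q'\in\mathcal Q_J$ with $Q'(o_r)=\Pi(p^r)$ for all $r$ and $\|Q'\|=O(D)$. The polynomial $\Pi-Q'$ is $O(D^2)=O(w)$ at each $p^r$, and its gradient is within $O(D)$ of $\nabla\Pi$ near these points. Its zero set is a cylinder or plane that contains $\ell_J$ and passes within $O(w)$ of all three points. A plane can be replaced by a tangent cylinder of sufficiently large radius.

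### From a Cover to a Labeling

Say that a cylinder *covers* the points within distance $W$ of it, and suppose that $k$ cylinders cover all the points. A cylinder *holds* a line if it covers three of the points on it. It *holds* a patch if it covers more than $2K$ of its points. Since $K>2k$, every line and every patch is held.

**Stage 1: What one cylinder can hold.** Suppose a cylinder holds a patch at $c$ with spacing $\tau$ and normal $\nu$. By Lemma 1, its normalized polynomial satisfies
$$Q(c)=O(W),\qquad\text{and its tangential derivatives at $c$ are } O(W/\tau)=O(\mu).\tag{7}$$

We also apply Lemma 1 to $F$, for which $|F|\le W(2\rho+W)$ at covered points. The quadratic part of $F$ has trace at least 1 on every plane. Thus $\tau^2=O(W(\rho+W))$, and $\rho$ is much larger than $W$. It follows that $F(c)=O(W\rho)$, and that the tangential derivatives of $F$ at $c$ are $O(\mu\rho)$. Write $\nabla F(c)=2r\omega$, where $r$ is the distance from $c$ to the axis and $\omega$ is a unit vector perpendicular to the axis. We obtain
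$$r=\rho+O(W),\qquad \omega=\pm\nu+O(\mu).\tag{8}$$

Suppose the cylinder holds two anchor patches, at $c$ and $c'$. Then
$$(c-c')\cdot\omega=r-r'\,\omega\cdot\omega',\qquad (c-c')\cdot(\omega+\omega')=(r-r')(1+\omega\cdot\omega')=O(W).$$
By Lemma 2(a), the patches belong to the same wire. In the frame of that wire, $c=\nu+O(\mu)$ and $c'=\nu'+O(\mu)$. The second equation therefore forces the two signs in (8) to agree. The first equation then shows that both signs are positive and that $\rho=1+O(\mu)$.

The axis passes through $c-r\omega=O(\mu)$ and is perpendicular to $\omega$ and $\omega'$. So the axis and radius are within $O(\mu)$ of those of the candidate of the two anchors. In particular, no cylinder holds three anchor patches.

Now suppose a cylinder holds $\ell_J$. Write the quadratic part of $Q$ as $\kappa(|q|^2-(q\cdot d)^2)$, and take $d_J$ to be a unit vector with $d\cdot d_J\ge0$. By Lemma 1, the restriction of $Q$ to $\ell_J$ has coefficients $O(W)$. Thus $\kappa|d-d_J|^2=O(W)$. In coordinates with origin on $\ell_J$, replace $d$ by $d_J$, and discard the constant term and the linear term along $\ell_J$. This gives $Q^*\in\mathcal Q_J$, in which $\mathrm{dist}(q,\ell_J)^2$ has coefficient $\kappa$, with
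$$\|Q-Q^*\|=O\big(W+\sqrt{\kappa W}\big).\tag{9}$$
By Lemma 2(b), this cylinder holds no other line. Every patch is within $O(s)$ of a site, in both position and normal. So by (7) and (c1), it holds no patch.

**Stage 2: Every cylinder has its intended role.** The $h$ lines require $h$ cylinders, which we call *junction cylinders*. The other $3N$ are *wire cylinders*, and they must hold the $6N$ anchor patches. Each of them therefore holds exactly two and is close to a candidate, and these pairs are disjoint.

Some wire cylinder holds the patch at $S_i$, which is within $O(s)$ of $e_{i-1}$. Its candidate must pass through $e_{i-1}$, so it is $C_i$ or $C_{i+1}$ of the same wire. It cannot be $C_{i+1}$. In that case (8) would give $S_i\cdot e_{i+1}=O(\mu)$, whereas $S_i\cdot e_{i+1}\ge s\ge B\mu$. The same argument applies to $S_i'$.

Thus, for every wire and every $i$, exactly one wire cylinder is close to $C_i$, and it holds all four patches of index $i$. This accounts for all the wire cylinders.

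**Stage 3: Every wire exposes two points.** Consider the cylinder close to $C_i$, and write $\sigma=\sigma_{i-1}$. Here $\|F\|=\Theta(1)$, so (7) applies to $F$. Lemma 3 applies with the points $S_i,S_i',A_i$. By (4),
$$F(e_{i-1}),\ F(e_{i+1}),\ F(A_i)=O(W),\qquad F(A_i')=-2\xi_i+O(W).$$
Identity (2) now gives the product constraint
$$|\alpha\beta|=\Theta(\xi_i).$$

Define a real number $a$ by $|\beta|=\eta B^a$, so that $|\alpha|=\Theta(\eta B^{1-\sigma-a})$. Since $\beta=O(\mu)$, we have $a\le m+1/3$. By (3) and (7), the $z$-derivative at $S_i$ gives
$$|\alpha|=O\big(W/(\delta B^\sigma)+\mu s+\mu^2\big)=O(\eta B^{1/4-\sigma}).$$
Hence $a\ge2/3$. Let $a_i\in[m]$ be an integer nearest to $a$.

If the cylinder covers $p_t$ at port $e_{i-1}$, then (6) gives $|\alpha X_t|=O(W)$. Thus $1-a+t\le1/3$, and so $t<a_i$. If it covers $p_t$ at port $e_{i+1}$, then $|\beta Y_t|=O(W)$. Thus $a+g_{i+1}-t\le1/3$, and so $t\ge a_i+g_{i+1}$.

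Call a staircase point *exposed* if no wire cylinder covers it. Only two wire cylinders come near port $e_j$. So $p_t$ is exposed there whenever
$$a_{j+1}\le t<a_{j-1}+g_j.\tag{10}$$
All such $t$ lie in $[m]$. The wire therefore has at least $\sum_j(a_{j-1}+g_j-a_{j+1})=2$ exposed points.

**Stage 4: A junction cylinder covers only valid triples.** Suppose the cylinder holding $\ell_J$ covers three staircase points. At a port $o$, Taylor's theorem gives
$$Q(p_t)=Q(o)+uX_t+vY_t+O(w),$$
where $u,v=O(1)$ are the tangential derivatives at $o$.

First suppose that all three points are at one port, with indices $t_1<t_2<t_3$. Subtracting consecutive equations gives
$$|uX_{t_3}|=O(|vY_{t_1}|/B+W),\qquad |vY_{t_1}|=O(|uX_{t_3}|/B+W).$$
Both quantities are therefore $O(W)$. So $u,v=O(\mu)$, and $Q(o)=O(D)$. This contradicts (c1).

Next suppose that exactly two are at one port. Their $X$-coordinates differ by $\Omega(\delta B^2)$, and their $Y$-coordinates differ by at most $\delta$. So $u=O(1/B)$. Since $Q=O(D)$ at both ports involved, this contradicts (c2).

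The points are thus at three distinct ports. By (c3), they are $p^1_{t_1},p^2_{t_2},p^3_{t_3}$ at the ports of $J$. In particular, the cylinder cannot cover four staircase points.

Write $Q^*=\theta\,\Pi+Q'$, with $Q'$ in a fixed complement of $\Pi$ in $\mathcal Q_J$. Evaluating at the three ports and using (9), we get $\|Q'\|=O(D+\sqrt{\kappa W})$. Since $\kappa=O(\|Q'\|)$ and $W\le D$, it follows that $\kappa=O(D)$. Hence
$$\|Q'\|=O(D),\qquad \|Q-Q^*\|=O(\delta),\qquad |\theta|=\Theta(1).$$
At each of the three points we now have $\theta\,\Pi(p^r_{t_r})+Q'(o_r)=O(\delta)$. Since $\sum_r\lambda_rQ'(o_r)=0$, we get $\sum_r\lambda_r\Pi(p^r_{t_r})=O(\delta)$. Subtracting (1) with $t=t_1$ gives
$$\lambda_2\big(\Pi(p^2_{t_2})-\Pi(p^2_{t_1})\big)+\lambda_3\big(\Pi(p^3_{t_3})-\Pi(p^3_{\varphi_J(t_1)})\big)=O(\delta).$$

If $t_2\ne t_1$, the first term has size $\Omega(\delta B^{m+2})$ and the second has size $O(\delta B^m)$, which is impossible. So the first term is zero. If now $t_3\ne\varphi_J(t_1)$, the second term has size $\Omega(\delta B^2)$, which is again impossible. The indices are therefore $(t,t,\varphi_J(t))$ for some $t$.

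**Stage 5: Reading off the labels.** There are at least $2N=3h$ exposed points, and the $h$ junction cylinders cover them. By Stage 4, each junction cylinder covers exactly three, one at each of its own ports. So every active port has exactly one exposed point, and every idle port has none.

By (10), $a_{j-1}\le a_{j+1}$ for all $j$, and hence $a_1=a_2=a_3$. Label the wire with this common value. By (10), it is the index of the exposed point at both ends of the wire. By Stage 4, the labeling is valid. This proves Theorem 1. ∎

*Proof of Corollary 1.* Take one wire, no junctions, $k=3$, and $\sigma_j=0$ at all three ports. Stages 1 to 3 show that three cylinders cannot cover these points within distance $W$. A subset with fewer than $m$ points omits, for some $a$, the point $p_a$ at both active ports. The three cylinders for label $a$ are within $O(w)$ of that subset. It remains to take $B$ large. ∎

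## 4 The Volume Construction

We first encode labels as flows. The wire of an equation carries flow $z(t)=t$ when its label is $t$. Put $\epsilon_J=1$ if the equation wire enters $J$, and $\epsilon_J=-1$ if it leaves $J$. In a ring $J_1,\dots,J_r$, the wire leaving $J_i$ carries flow
$$z(t)=(2h+2)mt+\sum_{l\le i}\epsilon_{J_l}\varphi_{J_l}(t).$$
The sum vanishes for $i=r$, because each equation was written equally often in both directions. It is always at most $hm$ in absolute value, so each $z$ is strictly increasing. For the same reason, conservation of flow at $J$ forces the two ring labels to equal a common $t$, and then forces the third label to be $\varphi_J(t)$. So a labeling is valid exactly when flow is conserved at every junction.

Let $Z\le(hm)^{O(1)}$ be an integer bounding all values $|z(t)|$. Put $\theta=B^{-(Z+m+1)}$, $L=\theta^{-2}$ and $k=h+N$. Place junction $J$ at $Lo_J$, where the $o_J$ are distinct integer points of the moment curve. For a wire from $J$ to $J'$, let $d=o_{J'}-o_J$, and extend $d$ to a basis $d,u,v$ of integer vectors. No two wires are parallel, and the three directions at a junction are independent.

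The input is a union of *items*. Each is a parallelepiped or parallelogram, represented by a grid with $k+1$ points along each edge.

| Item | Corner | Edges |
|---|---|---|
| pin of $J$ | $Lo_J$ | $B^{-Z}d$, for the three wires at $J$ |
| pin of a wire | $Lo_J$ | $Ld,\ \theta B^{-m}u,\ \theta Bv$ |
| tail item $t\in[m]$ of a wire | $Lo_J$ | $B^{z(t)}d,\ \theta B^{1-t}u$ |
| head item $t\in[m]$ of a wire | $Lo_{J'}$ | $-B^{-z(t)}d,\ \theta B^{1+t}v$ |

### Running Time and Size

There are $(hm)^{O(1)}$ points. Multiplying by $kB^m/\theta$ makes all coordinates integers, with $\log\Delta\le(hm)^{O(1)}\log B$. The construction takes polynomial time. For the unscaled points, we separate volume $O(1)$ from volume $\sqrt B$.

### Proof of the Gap

Suppose there is a valid labeling. For a wire with label $a$, take the parallelepiped with corner $Lo_J$ and edges $Ld,\ \theta B^{-a}u,\ \theta B^{a}v$. It has volume $O(1)$. It contains the pin of the wire, the tail items with $t>a$, and the head items with $t<a$.

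For a junction, take a parallelepiped centered at $Lo_J$, with edge $B^{z(a)}d$ for each outgoing wire and edge $B^{-z(a)}d$ for each incoming wire. By conservation of flow, its volume is $O(1)$. Since $\theta B^{m+1}=B^{-Z}$, a dilation of it by a factor $O(1)$ contains the pin and all remaining items at $J$.

By John's theorem, each of these parallelepipeds lies in a box, and in an ellipsoid, of volume $O(1)$.

Conversely, suppose that $k$ convex sets of volume at most $\sqrt B$ cover the points. For each item, some set $C$ contains at least a $1/k$ fraction of its grid, and we say that $C$ *holds* the item. By Lemma 1 with $j=1$, these grid points affinely span the item. So the difference body $C-C$ contains an $\Omega(1)$ multiple of each edge of the item. The inequality $\mathrm{vol}(C-C)\le20\,\mathrm{vol}(C)$ of Rogers and Shephard [12] shows that
$$\text{any three vectors of } C-C \text{ have determinant } O(\sqrt B).\tag{11}$$

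If $C$ holds the pin of a junction, then $C-C$ contains a ball of radius $\Omega(B^{-Z})$. By (11), the diameter of $C$ is $O(B^{2Z+1/2})=O(L/B)$. So $C$ holds no other pin, and no item at another junction.

If $C$ holds the pin of a wire, then $C-C$ contains a ball of radius $\Omega(\theta B^{-m})$ and a vector $\Omega(L)\,d$. By (11), the component of any vector of $C-C$ perpendicular to $d$ is $O(\theta B^{m+1/2})=O(B^{-Z-1/2})$. So $C$ holds no item of another wire.

Each of the $k$ sets thus holds exactly one pin. A tail or head item is held by the set of its wire or by the set of its junction.

Consider the set of a wire. Let $p$ and $a$ be the largest integers such that $\theta B^{p}u$ and $\theta B^{a}v$ are edges of items that it holds. The pin gives $p\ge-m$ and $a\ge1$, and (11) gives $p+a\le0$. Hence $a\in[m]$, and we use $a$ as the label of the wire. Since $1-a>p$ and $1+a>a$, the set of the wire holds neither tail item $a$ nor head item $a$. These two items are held by the sets of the two junctions.

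Apply (11) to the set of a junction and the three items it must hold. We get $B^{\text{outflow}-\text{inflow}}=O(\sqrt B)$. Flows are integers, so outflow is at most inflow at every junction. Total outflow equals total inflow, so flow is conserved everywhere, and the labeling is valid. This proves Theorem 2. ∎

## References

1. P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, Approximating extent measures of points, *J. ACM*, 51 (2004), 606–635.
2. P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan, Approximation algorithms for $k$-line center, *Proc. 10th European Sympos. Algorithms*, 2002, pp. 54–63.
3. G. Barequet and S. Har-Peled, Efficiently approximating the minimum-volume bounding box of a point set in three dimensions, *J. Algorithms*, 38 (2001), 91–109.
4. M. Bentert, F. V. Fomin, P. A. Golovach, S. Saha, S. Seetharaman, K. Simonov, and A. Upasana, Line cover and related problems, arXiv:2512.17268, 2025.
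5. M. Edwards and K. Varadarajan, No coreset, no cry: II, *Proc. 25th FSTTCS*, 2005.
6. S. Har-Peled, No coreset, no cry, *Proc. 24th FSTTCS*, 2004.
7. Karthik C. S., D. Marx, M. Pilipczuk, and U. Souza, Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof, *Proc. Sympos. Simplicity in Algorithms*, 2024.
8. D. Marx, Efficient approximation schemes for geometric problems?, *Proc. 13th European Sympos. Algorithms*, 2005.
9. D. Marx, Can you beat treewidth?, *Theory of Computing*, 6 (2010), 85–112.
10. D. Marx and I. Razgon, Constant ratio fixed-parameter approximation of the edge multicut problem, *Inform. Process. Lett.*, 109 (2009), 1161–1166.
11. N. Megiddo and A. Tamir, On the complexity of locating linear facilities in the plane, *Oper. Res. Lett.*, 1 (1982), 194–197.
12. C. A. Rogers and G. C. Shephard, The difference body of a convex body, *Arch. Math.*, 8 (1957), 220–233.
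13. M. Tukan, X. Wu, S. Zhou, V. Braverman, and D. Feldman, New coresets for projective clustering and applications, *Proc. AISTATS*, 2022.
14. K. Varadarajan and X. Xiao, A near-linear algorithm for projective clustering integer points, *Proc. 23rd ACM-SIAM Sympos. Discrete Algorithms*, 2012.
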